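\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vz}{\mathbf{0}}
\newcommand{\vo}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\begin{document}
\title{Worst-Case Mixing Time $n^{k+\Theta(1)}$ and Hardness of Counting\\ for $k$-Dimensional 0-1 Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sampling and counting the 0-1 solutions of $k$ packing constraints on $n$ items. We prove that the random walk which adds or removes one item at a time mixes in $O(n^{k+3})$ steps for every fixed $k$. The exponent is within an additive 2 of the best possible. The bounds of Morris and Sinclair were $n^{2^{O(k)}}$, and $n^{9/2+o(1)}$ for $k=1$. The proof rounds down extreme points of a linear program with random costs. The same argument shows that a convex program estimates the number of solutions within a factor $O(n/k)^k$. We also show that $k$ cannot be taken out of the exponent by any algorithm: approximate counting is $\mathsf{W[1]}$-hard with parameter $k$, and under Gap-ETH even a factor $n^{o(k)}$ requires time $n^{\Omega(k)}$.
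\end{abstract}

\section{Introduction}
In the \emph{knapsack problem} we have $n$ items with weights, and a solution is a set of items that respects a given capacity. In the \emph{$k$-dimensional} version each item has $k$ weights and there are $k$ capacities. The set of solutions is then
\begin{equation}\label{eq:omega}
\Omega=\{x\in\{0,1\}^n \mid Ax\le b\},
\end{equation}
where the matrix $A$ has $k$ rows, and $A$ and $b$ are non-negative and integral. Instead of looking for the best solution, we want to draw a nearly uniform element of $\Omega$, or to estimate $|\Omega|$. The two tasks are equivalent up to polynomial factors~\cite{JVV86}.

The simplest sampling method is the \emph{knapsack walk}. In each step it does nothing with probability $1/2$. Otherwise it chooses a uniformly random coordinate, and flips it if the result lies in $\Omega$. The walk converges to the uniform distribution. Its \emph{mixing time} $\tmix(\epsilon)$ is the number of steps needed to come within total variation distance $\epsilon$ from the worst starting point.

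Dyer et al.~\cite{DFKKPV93} used this walk in a subexponential-time counting algorithm. Morris and Sinclair~\cite{MS04} proved in 1999 that it mixes in polynomial time for fixed $k$. Their bound is $n^{9/2+o(1)}$ for $k=1$ and $n^{2^{O(k)}}$ in general. Dyer~\cite{Dyer03} then gave a counting algorithm with running time $n^{2k+O(1)}$ that uses dynamic programming instead of the walk. Two questions about the role of $k$ remain. Can the walk really be so much slower than dynamic programming? And can some algorithm count in time $f(k)\,n^{O(1)}$?

Our main theorem answers the first question. It determines the exponent up to an additive constant, for all $k$ simultaneously. View $\Omega$ as an induced subgraph of the hypercube, and let $\partial S$ be the set of edges between $S$ and $\Omega\setminus S$. The \emph{edge expansion} of $\Omega$ is the minimum of $|\partial S|/|S|$ over $0<|S|\le|\Omega|/2$. Throughout, $C$ is a sufficiently large absolute constant.

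\begin{theorem}\label{thm:mix}
Let $1\le k\le n$. Every $k$-dimensional 0-1 knapsack instance has edge expansion at least $(k/Cn)^k$, and
$$\tmix(\epsilon)\le (Cn/k)^k\, n^2\,\bigl(n+\ln(1/\epsilon)\bigr).$$
If $k\le n/2$, then some instance has edge expansion at most $(8k/n)^k\log_2 n$, and
$$\tmix(1/4)\ge (n/16k)^k\, n/\log_2 n.$$
\end{theorem}

So for fixed $k$ the worst-case mixing time lies between $\Omega(n^{k+1}/\log n)$ and $O(n^{k+3})$, and the worst-case edge expansion is $n^{-k}$ up to a factor $O(\log n)$. For the classical knapsack problem we get mixing time $O(n^4)$. The new part is the first half of the theorem. The second half is a simple example, and slowly mixing examples of this kind already appear in~\cite{MS04}.

Our starting point is the rounding argument that Pritchard~\cite{Pritchard10}, following Frieze and Clarke~\cite{FC84}, used to build LPs with integrality gap $1+\epsilon$. An extreme point of the knapsack LP has at most $k$ fractional coordinates, so rounding it down loses at most $k$ items. We show that if the costs are \emph{random}, then the optimal extreme point is also nearly as unpredictable as the outcome of independent rounding.

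This gives a counting analogue of an integrality gap as well. Let $h(p)=-p\ln p-(1-p)\ln(1-p)$, and define the \emph{entropy relaxation}
$$H=\max\Bigl\{\sum_{i=1}^n h(p_i)\Bigm| p\in[0,1]^n,\ Ap\le b\Bigr\}.$$

\begin{theorem}\label{thm:entropy}
Let $1\le k\le n$. Every $k$-dimensional 0-1 knapsack instance satisfies
$$(k/8en)^k\,e^H\le|\Omega|\le e^H.$$
\end{theorem}

Since $H$ is the value of a convex program, $|\Omega|$ can be estimated within a factor $O(n/k)^k$ in polynomial time, even when $k$ is part of the input. Our last theorem answers the second question. Under a standard hypothesis, a substantially better estimate already takes time $n^{\Omega(k)}$.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] For every constant $a>0$, estimating $|\Omega|$ within a factor $n^a$ is $\mathsf{W[1]}$-hard with parameter $k$.
\item[(b)] Assume the randomized Gap Exponential Time Hypothesis. There is $\eta>0$ such that, for every sufficiently large fixed $k$, no randomized algorithm estimates $|\Omega|$ within a factor $n^{\eta k}$ in time $O(n^{\eta k})$. This holds even if all coefficients have $O(\log^2 n)$ bits.
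\end{enumerate}
\end{theorem}

\subsection{Related Work}
Approximate counting for $k=1$ is well understood. Deterministic schemes were found by Gopalan et al.~\cite{GKM10} and by \v{S}tefankovi\v{c} et al.~\cite{SVV12}, and the former also handle any fixed $k$. Recent papers~\cite{FJ24,JPS26,CMMZ26} have lowered the running time for $k=1$, down to almost linear. These algorithms do not analyze the walk, and the bounds of~\cite{MS04} are the best earlier mixing bounds that we know of.

The outline of our mixing proof is that of Morris and Sinclair. Two solutions are joined by a random path that keeps the weights balanced while visiting almost uniformly distributed sets. Congestion is then bounded by the complementary encoding of Jerrum and Sinclair~\cite{JS89}. Morris and Sinclair obtain their paths from \emph{balanced almost uniform permutations}. We obtain ours from a parametric LP, and an item may enter and leave many times.

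Extreme points were used to keep partial sums balanced in the proof of the Steinitz lemma by Grinberg and Sevast'yanov~\cite{GS80}. We use the fact that, with independent costs, the optimality conditions for a basis are independent once the basic costs are fixed. This idea is taken from Dyer, Frieze and McDiarmid~\cite{DFM86}. The entropy relaxation and the inequality $|\Omega|\le e^H$ are standard; see Barvinok and Hartigan~\cite{BH10}.

For the optimization problem, Doron-Arad et al.~\cite{DKM24} proved lower bounds in terms of $k$ by expressing consistency checks as pairs of packing constraints. The proof of Theorem~\ref{thm:hard} combines that device with the usual amplification by duplication~\cite{JVV86}.

\subsection{Overview}
Section~\ref{sec:round} bounds the probability that a given basis is optimal for random costs, and deduces Theorem~\ref{thm:entropy}. In Section~\ref{sec:param} we slide the right-hand side of the LP from the weight vector of one solution to that of another. Rounding down the optimum gives a path in $\Omega$. We do not bound the number of pivots on this path. Instead, the probability of visiting a basis carries a determinant as a factor, and the Cauchy--Binet formula sums the squares of these factors. Section~\ref{sec:lower} contains the lower bounds.

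\section{Rounding and Random Costs}\label{sec:round}
Let $W$ be a real $r$-by-$m$ matrix of rank $r$, with columns $w_1,\dots,w_m$. Consider the linear program
\begin{equation}\label{eq:lp}
\min\{cx \mid x\in[0,1]^m,\ Wx=y\}.
\end{equation}
A \emph{basis} is a partition $(B,U,L)$ of the coordinates such that the submatrix $W_B$ is square and nonsingular. It \emph{fits} $y$ if some $x\in[0,1]^m$ has $Wx=y$, $x_U=\vo$ and $x_L=\vz$. This $x$ is unique, and we call it the \emph{point} of the basis.

Given $c$ and $B$, let $\lambda$ be the row vector with $\lambda w_i=c_i$ for all $i\in B$. The basis is \emph{optimal for $c$} if
$$c_i<\lambda w_i\quad(i\in U),\qquad c_i>\lambda w_i\quad(i\in L).$$
This condition does not involve $y$. Call $c$ \emph{generic} if $c_i\ne\lambda w_i$ for every $B$ and every $i\notin B$. A random vector with a density is generic with probability 1. We first record a standard fact.

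\begin{lemma}\label{lem:basis}
Suppose that $c$ is generic and \eqref{eq:lp} is feasible. Then some basis fits $y$ and is optimal for $c$. The point of any such basis is the unique optimum of \eqref{eq:lp}.
\end{lemma}
\begin{proof}
The simplex method for bounded variables, with an anti-cycling rule, ends at a basis that fits $y$ and satisfies the optimality inequalities weakly. They are strict because $c$ is generic. Every feasible $x$ has $cx=\lambda y+\sum_{i\notin B}(c_i-\lambda w_i)x_i$, and this is smallest exactly when $x_U=\vo$ and $x_L=\vz$.
\end{proof}

Now fix $p\in(0,1)^m$ and put $q_i=p_i(1-p_i)$. Choose $u$ uniformly from $[0,1]^m$ and use the costs
\begin{equation}\label{eq:cost}
c_i=(u_i-p_i)/q_i .
\end{equation}
Without the equations $Wx=y$, the optimum would set each $x_i$ to 1 independently with probability $p_i$. We want to show that imposing $Wx=Wp$ does not make any outcome much more likely.

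Define
$$\psi(z)=|z|-\ln(1+|z|)=z^2\int_0^1\frac{\tau\,d\tau}{1+\tau|z|}.$$
The function $\psi$ is non-negative and increases with $|z|$. The ratio $\psi(z)/z^2$ is at most $1/2$ and decreases with $|z|$. For all real $z$ we have $1+z\le e^{z-\psi(z)}$. This is an equality for $z\ge0$, and for $-1<z<0$ it follows from $\ln(1+z)\le z-z^2/2$. Taking $z=s/a$ gives
\begin{equation}\label{eq:elem}
\max\{a+s,0\}\le a\,e^{s/a-\psi(s)}\qquad(0<a\le1,\ s\in\R).
\end{equation}

\begin{lemma}\label{lem:key}
Let $(B,U,L)$ be a basis that fits $Wp$, with point $x$. The probability that it is optimal for the costs \eqref{eq:cost} is at most
$$\prod_{i\in U}p_i\prod_{i\in L}(1-p_i)\int_{[0,1]^B}\ \prod_{i\in B}e^{-(u_i-p_i)(x_i-p_i)/q_i}\prod_{i\notin B}e^{-\psi(s_i)}\,du_B,$$
where $s_i=q_i\lambda w_i$ is a function of $u_B$.
\end{lemma}
\begin{proof}
Condition on $u_B$. This fixes $\lambda$, and $s_i=u_i-p_i$ for $i\in B$. The basis is optimal exactly when $u_i<p_i+s_i$ for $i\in U$ and $u_i>p_i+s_i$ for $i\in L$. These events are independent. By \eqref{eq:elem}, the probability that all of them occur is at most
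$$\prod_{i\in U}p_i\prod_{i\in L}(1-p_i)\cdot\exp\Bigl(\sum_{i\in U}\frac{s_i}{p_i}-\sum_{i\in L}\frac{s_i}{1-p_i}-\sum_{i\notin B}\psi(s_i)\Bigr).$$
Since $x_U=\vo$ and $x_L=\vz$, the linear terms in the exponent add up to $\sum_{i\notin B}s_i(x_i-p_i)/q_i$. The same sum over \emph{all} $i$ equals $\lambda W(x-p)=0$. So the linear terms equal $-\sum_{i\in B}(u_i-p_i)(x_i-p_i)/q_i$. Now integrate over $u_B$.
\end{proof}

We estimate the integral in two ways. The first simply drops the factors involving $\psi$.

\begin{cor}\label{cor:general}
The probability in Lemma~\ref{lem:key} is at most $8^r\prod_{i=1}^m p_i^{x_i}(1-p_i)^{1-x_i}$.
\end{cor}
\begin{proof}
It suffices to prove, for scalars $p\in(0,1)$, $x\in[0,1]$ and $q=p(1-p)$, that
$$I:=\int_0^1e^{-(u-p)(x-p)/q}\,du\le 8p^x(1-p)^{1-x}.$$
Replacing $(u,p,x)$ by $(1-u,1-p,1-x)$ if necessary, assume $d:=x-p\ge0$. Then
$$p^x(1-p)^{1-x}=e^{-h(p)}p^d(1-p)^{-d}\ge p^d/2.$$
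If $d=0$ then $I=1$ and we are done. Otherwise, as $pd/q\le1$ and $d\le 1$,
$$I\le e\int_0^1e^{-ud/q}\,du\le e\min\{1,p/d\}\le e\,(p/d)^d\le e^{1+1/e}p^d\le4p^d.\qedhere$$
\end{proof}

The second estimate keeps those factors. It uses Ball's form of the Brascamp--Lieb inequality~\cite{Ball89}: if unit vectors $\theta_i\in\R^r$ and numbers $\gamma_i>0$ satisfy $\sum_i\gamma_i\theta_i\theta_i^{\mathsf T}=I_r$, then all non-negative integrable functions $g_i$ on $\R$ satisfy
$$\int_{\R^r}\prod_i g_i(\nu\theta_i)^{\gamma_i}\,d\nu\le\prod_i\Bigl(\int_\R g_i\Bigr)^{\gamma_i}.$$

\begin{cor}\label{cor:det}
Suppose that $W$ has orthonormal rows and $p=t\vo$ with $0<t<1$. Then the probability in Lemma~\ref{lem:key} is at most $15^r\,|\det W_B|\;t^{|U|}(1-t)^{|L|}$.
\end{cor}
\begin{proof}
Let $g(z)=e^{-\psi(z)}=(1+|z|)e^{-|z|}$, so that $\int_\R g=4$. For $i\in B$ we have $-(u_i-t)(x_i-t)\le t(1-t)$. We also have $|s_i|\le1$, and so $g(s_i)\ge2/e$. Hence the integrand in Lemma~\ref{lem:key} is at most $(e^2/2)^r\prod_{i=1}^m g(s_i)$.

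Change variables to $\nu=t(1-t)\lambda$. Then $s_i=\nu w_i$ and $u_B=t\vo+\nu W_B$, so the integral is at most
$$(e^2/2)^r\,|\det W_B|\int_{\R^r}\prod_{i=1}^m g(\nu w_i)\,d\nu .$$
Zero columns contribute a factor 1. Write each other column as $w_i=\sqrt{\gamma_i}\,\theta_i$ with $\theta_i$ a unit vector. Since $WW^{\mathsf T}=I_r$, we have $\sum_i\gamma_i\theta_i\theta_i^{\mathsf T}=I_r$, $\sum_i\gamma_i=r$ and $\gamma_i\le1$. The monotonicity of $\psi(z)/z^2$ gives $\psi(\sqrt{\gamma_i}z)\ge\gamma_i\psi(z)$, that is, $g(\nu w_i)\le g(\nu\theta_i)^{\gamma_i}$. By Ball's inequality the last integral is at most $4^r$. Finally, $2e^2<15$.
\end{proof}

The first estimate is enough for the entropy relaxation. From now on let
$$N=\sum_{j=0}^k\binom nj\le(en/k)^k.$$

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The mean of a uniformly random solution is feasible for the relaxation. Subadditivity of entropy therefore gives $\ln|\Omega|\le H$.

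For the other inequality, delete every item that has positive weight in a constraint of capacity 0. This changes neither $|\Omega|$ nor $H$, and the relaxation now contains a strictly positive vector. Let $p$ be its optimum. Lowering a coordinate preserves feasibility, so $p_i\le1/2$. The slope of $h$ at 0 is infinite, so $p_i>0$.

By optimality, the gradient $\bigl(\ln\frac{1-p_i}{p_i}\bigr)_i$ is orthogonal to the kernel of $A$. Consequently
$$\prod_i p_i^{x_i}(1-p_i)^{1-x_i}=e^{-H}\qquad\text{whenever }Ax=Ap.$$
Let the rows of $W$ be a basis of the row space of $A$, so $r\le k$. By Corollary~\ref{cor:general}, each basis that fits $Wp$ is optimal with probability at most $8^ke^{-H}$. By Lemma~\ref{lem:basis}, one of them is optimal with probability 1. So there are at least $8^{-k}e^H$ such bases.

For each of them, the indicator vector of $U$ lies below a point $x$ with $Ax=Ap\le b$, and thus belongs to $\Omega$. There are at most $N$ choices for $B$. Hence $N|\Omega|\ge8^{-k}e^H$.
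\end{proof}

\section{Parametric Programming}\label{sec:param}
Fix distinct solutions $X,Y\in\Omega$. Let $D$ be the set of coordinates where they differ, and let $m=|D|$. Consider the subspace of $\R^D$ spanned by $\vo$ and the $k$ vectors $\bigl(A_{ji}(Y_i-X_i)\bigr)_{i\in D}$. Let the rows of $W$ be an orthonormal basis of this subspace, with first row $\vo/\sqrt m$. The number of rows satisfies $1\le r\le k+1$.

Write $\delta_B=|\det W_B|$ for $B\subseteq D$ with $|B|=r$. The Cauchy--Binet formula, and Hadamard's inequality applied to the rows of $W_B$, give
\begin{equation}\label{eq:cb}
\sum_B\delta_B^2=1,\qquad \delta_B\le\sqrt{r/m}.
\end{equation}

A vector $x\in[0,1]^D$ specifies how far each coordinate has moved from $X$ towards $Y$. Define $z(x)\in[0,1]^n$ by $z_i=X_i+x_i(Y_i-X_i)$ for $i\in D$ and $z_i=X_i$ otherwise. By the choice of $W$, if $Wx=tW\vo$ with $0\le t\le1$, then
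\begin{equation}\label{eq:balanced}
Az(x)=(1-t)AX+tAY\le b,\qquad A(X+Y-z(x))=tAX+(1-t)AY\le b.
\end{equation}

Call a basis $(B,U,L)$ \emph{usable} if it fits $tW\vo$ for some $t\in(0,1)$. We associate two 0-1 vectors with it:
$$(Z_i,\hat Z_i)=\begin{cases}(Y_i,X_i)&i\in U,\\(0,0)&i\in B,\\(X_i,Y_i)&\text{otherwise.}\end{cases}$$
If $x$ is the point of the basis, then $Z\le z(x)$ and $\hat Z\le X+Y-z(x)$. By \eqref{eq:balanced}, both $Z$ and $\hat Z$ belong to $\Omega$.

Give the basis the weight
$$\omega(U,L)=\max_{0\le t\le1}t^{|U|}(1-t)^{|L|}.$$
The total weight of all partitions $(U,L)$ of a fixed set of size $q\le m$ satisfies
\begin{equation}\label{eq:weights}
\sum_{(U,L)}\omega(U,L)\le 2+\sum_{a=1}^{q-1}\sqrt{\frac{q}{2\pi a(q-a)}}\le2+\sqrt{\pi q/2}\le4\sqrt m .
\end{equation}
The first inequality is Stirling's bound on $\binom qa(a/q)^a(1-a/q)^{q-a}$. The second follows from convexity and $\int_0^q(a(q-a))^{-1/2}\,da=\pi$.

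Now fix a function $f:\Omega\to\R$. For an edge $e$ of $\Omega$, let $\nabla_e$ be the absolute difference between the values of $f$ at its ends. Let $\Gamma(Z,B)$ be the sum of $\nabla_e^2$ over those edges of $\Omega$ whose ends both agree with $Z$ outside $B$.

\begin{lemma}\label{lem:path}
With the sum ranging over the usable bases of the pair $(X,Y)$,
$$|f(X)-f(Y)|\le15^r\sum_{(B,U,L)}\delta_B\,\omega(U,L)\sqrt{r\,\Gamma(Z,B)}.$$
\end{lemma}
\begin{proof}
Choose $u$ uniformly from $[0,1]^D$; we may assume that it is generic. For $0\le t\le1$, let $x(t)$ be the optimum of \eqref{eq:lp} with $c=u$ and $y=tW\vo$. The LP is feasible because it contains $t\vo$. The first row of $W$ forces $x(0)=\vz$ and $x(1)=\vo$. Put $V(t)=\lfloor z(x(t))\rfloor$, rounding each coordinate down. Then $V(0)=X$ and $V(1)=Y$, and $V(t)\in\Omega$ by \eqref{eq:balanced}.

The values of $t$ for which a given basis fits $tW\vo$ form a closed interval, possibly empty. By Lemma~\ref{lem:basis}, the intervals of the bases optimal for $u$ cover $[0,1]$. A minimal subcover gives times $0=t_0<t_1<\dots<t_J=1$ and distinct optimal bases, of which the $j$th fits $tW\vo$ throughout $[t_{j-1},t_j]$. All of these bases are usable.

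Let $(B,U,L)$ be the $j$th basis. By Lemma~\ref{lem:basis}, both $V(t_{j-1})$ and $V(t_j)$ agree with its vector $Z$ outside $B$. We can go from the first to the second by doing the necessary removals and then the necessary insertions. This takes at most $r$ steps, changes only coordinates in $B$, and stays in $\Omega$. By Cauchy--Schwarz,
$$|f(V(t_{j-1}))-f(V(t_j))|\le\sqrt{r\,\Gamma(Z,B)}.$$
Thus $|f(X)-f(Y)|$ is at most the sum of $\sqrt{r\,\Gamma(Z,B)}$ over the usable bases that are optimal for $u$.

It remains to take the expectation over $u$. Fix a usable basis, and a $t\in(0,1)$ for which it fits $tW\vo$. Since $\vo$ is in the row space of $W$, the basis is optimal for $u$ exactly when it is optimal for $(u-t\vo)/(t(1-t))$. These are the costs \eqref{eq:cost} for $p=t\vo$. By Corollary~\ref{cor:det}, the probability is at most $15^r\delta_B\,\omega(U,L)$.
\end{proof}

Next we add up over all pairs of solutions. Note that $m$, $r$ and the set of usable bases depend on the pair.

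\begin{lemma}\label{lem:encode}
With the sums ranging over ordered pairs of distinct solutions and over their usable bases,
$$\sum_{(X,Y)}\frac1{\sqrt m}\sum_{(B,U,L)}\omega(U,L)\,\Gamma(Z,B)\le 2^{k+3}N\,|\Omega|\sum_e\nabla_e^2 .$$
\end{lemma}
\begin{proof}
Group the terms according to the triple $(Z,B,\hat Z)$. The set $U\cup L$ consists of the coordinates where $Z$ and $\hat Z$ differ, so the triple determines $D$ and $m$. Once the partition $(U,L)$ is also given, $X$ and $Y$ are determined outside $B$. On $B$ they are complementary, which leaves at most $2^{k+1}$ possibilities. By \eqref{eq:weights}, the terms of one group add up to at most $2^{k+1}\cdot4\,\Gamma(Z,B)$.

There are at most $|\Omega|$ choices for $\hat Z$. An edge $e$ in direction $i$ contributes to $\Gamma(Z,B)$ only if $i\in B$. As $|B|\le k+1$, there are at most $N$ such sets $B$. Finally, $e$ and $B$ determine $Z$, because $Z$ vanishes on $B$.
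\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}, first half]
Let $f$ be the indicator function of a set $S$ with $|S|\le|\Omega|/2$. Then $\Gamma$ takes integer values, so $\sqrt\Gamma\le\Gamma$. Lemma~\ref{lem:path} and the second part of \eqref{eq:cb} give
$$|f(X)-f(Y)|\le\frac{r\,15^r}{\sqrt m}\sum_{(B,U,L)}\omega(U,L)\,\Gamma(Z,B).$$
Summing over all pairs and using Lemma~\ref{lem:encode},
$$|S|\,|\Omega|\le 2|S|\,|\Omega\setminus S|\le(k+1)\,15^{k+1}2^{k+3}N\,|\Omega|\,|\partial S|.$$
Since $N\le(en/k)^k$, this is the claimed bound on the edge expansion.

Now let $f$ be arbitrary. Apply Cauchy--Schwarz to Lemma~\ref{lem:path}:
$$(f(X)-f(Y))^2\le r\,225^r\Bigl(\sum_{(B,U,L)}\delta_B^2\,\omega(U,L)\Bigr)\Bigl(\sum_{(B,U,L)}\omega(U,L)\,\Gamma(Z,B)\Bigr).$$
By \eqref{eq:weights} and the first part of \eqref{eq:cb}, the first sum is at most $4\sqrt m\le4n/\sqrt m$. So Lemma~\ref{lem:encode} gives
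\begin{equation}\label{eq:poincare}
\sum_{(X,Y)}(f(X)-f(Y))^2\le16(k+1)\,450^{k+1}\,nN\,|\Omega|\sum_e\nabla_e^2 .
\end{equation}
The variance of $f$ under the uniform distribution is the left side divided by $2|\Omega|^2$. The Dirichlet form of the walk is $\sum_e\nabla_e^2/(2n|\Omega|)$. Thus \eqref{eq:poincare} says that the inverse spectral gap satisfies
$$\trel\le16(k+1)\,450^{k+1}\,n^2N.$$
A lazy reversible chain with uniform stationary distribution has $\tmix(\epsilon)\le\lceil\trel\ln(|\Omega|/\epsilon)\rceil$; see~\cite[Ch.~12]{LP17}. The result follows from $|\Omega|\le2^n$.
\end{proof}

\section{Why the Dependence on $k$ Cannot Be Removed}\label{sec:lower}
We begin with the walk itself, for which no complexity assumption is needed.

\begin{proof}[Proof of Theorem~\ref{thm:mix}, second half]
Let $g=\lfloor n/2k\rfloor\ge1$ and $\ell=\min\{\lceil k\log_2n\rceil,\lceil n/2\rceil\}$, so that $(g+1)^k\le2^\ell$. All capacities are $\ell$. There are $\ell$ \emph{light} items, of weight 1 in every constraint. For each constraint there are $g$ \emph{heavy} items, of weight $\ell$ in that constraint and 0 in the others. Any remaining items are too large to be packed.

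No solution contains both a light and a heavy item. There are $(g+1)^k$ solutions without light items, and $2^\ell-1$ other solutions. Each class has at least $\frac12(n/2k)^k$ members. Only $\ell\le2k\log_2n$ edges join the two classes, all of them at the empty solution. So the smaller class $S$ has
$$|\partial S|/|S|\le4k\,(2k/n)^k\log_2n\le(8k/n)^k\log_2n .$$
The bottleneck bound~\cite[Ch.~7]{LP17} gives $\tmix(1/4)\ge n|S|/(2|\partial S|)$, which completes the proof.
\end{proof}

Both parts of Theorem~\ref{thm:hard} use $M$ identical copies of each \emph{type} of item. A solution that lacks several items then loses several factors of $M$ in the count.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Lin~\cite{Lin21} proved that it is $\mathsf{W[1]}$-hard, with parameter $t$, to distinguish graphs with a clique of size $t$ from graphs in which every clique has size less than $t/2$. Take such a graph on the vertices $1,\dots,v$. We may assume $t>\max\{4,16a\}$, since bounded values of $t$ can be handled by enumeration.

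For each pair $\{i,j\}\subseteq\{1,\dots,t\}$, create one type for each way of assigning adjacent vertices to $i$ and $j$. Take $M=(2^tv)^4$ copies of each type, so $n\le t^2v^2M\le M^2$. For each pair, one constraint allows at most one of its items.

Each ordered triple $(i,j,l)$ of distinct indices gets a further constraint of capacity $v+1$. In it, an item that assigns vertex $y$ to $i$ has weight $y$ if it belongs to $\{i,j\}$, and weight $v+1-y$ if it belongs to $\{i,l\}$. All other weights are 0. The constraints for $(i,j,l)$ and $(i,l,j)$ together say that, if both pairs are used, they assign the same vertex to $i$. In total $k\le t^3$.

If there is a clique of size $t$, then $|\Omega|\ge M^{\binom t2}$. In the other case every solution leaves more than $t/2$ pairs unused. Otherwise, deleting one index from each unused pair would leave a clique of size at least $t/2$. A solution is determined by the pairs it uses, the vertices it assigns and the copies it picks. Hence
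$$|\Omega|\le2^{t^2}v^tM^{\binom t2-t/2}=M^{\binom t2-t/4}.$$
The two bounds differ by a factor $M^{t/4}\ge n^{t/8}>n^{2a}$, so an estimate within $n^a$ separates the cases.
\end{proof}

This reduction spends too many constraints to give the right exponent. For part (b) we merge many consistency checks into one equation, while letting each item take part in at most three equations.

We use Gap-ETH~\cite{Dinur16,MR17} in the following form. There are constants $\alpha,\delta>0$ and $d$ such that no randomized $O(2^{\delta m})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\alpha m$ clauses. Here each clause has exactly three literals, possibly repeated, and each variable occurs at most $d$ times. The bound on occurrences is obtained by the linear-size reduction of~\cite{PY91}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
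Fix $k\ge2$, let $\kappa=\lfloor k/2\rfloor\ge k/3$, and take a formula with $m$ sufficiently large. Divide the variables greedily into $\kappa$ blocks, so that the number $m_j$ of occurrences of variables from block $j$ is at most $3m/\kappa+d\le4m/\kappa$.

Give each occurrence $o$ two powers $P_o,P'_o$ of $3m+1$, with all these powers distinct. Order the occurrences of each variable cyclically, and let $o^+$ be the successor of $o$. For a truth value $\beta\in\{0,1\}$, define
$$E(o,\beta)=P_o+\beta P'_o+(1-\beta)P'_{o^+},\qquad T_j=\sum_{o\text{ in block }j}(P_o+P'_o),\qquad R=\sum_jT_j .$$
Consider a multiset of exactly $m_j$ pairs $(o,\beta)$ from block $j$. Adding their values $E(o,\beta)$ in base $3m+1$ produces no carries. So the sum equals $T_j$ if and only if every occurrence in the block appears once and all occurrences of each variable receive the same truth value.

Create one type for each clause and each assignment to its variables that satisfies it. There are at most $7m$ types, and an item of any type supplies three pairs $(o,\beta)$. Take $M=2^{\lceil192m/(\alpha\kappa)\rceil}$ copies of each type. Then $M\le n\le7mM\le M^2$. For each block $j$, impose the two packing constraints
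$$\sum\bigl(R+E(o,\beta)\bigr)\le m_jR+T_j,\qquad\sum\bigl(R-E(o,\beta)\bigr)\le m_jR-T_j .$$
Both sums range over the pairs from block $j$ supplied by the chosen items. Add a trivial constraint if $k$ is odd. The coefficients are non-negative and have $O(m\log m)=O(\log^2n)$ bits.

Adding the two constraints shows that a solution supplies at most $m_j$ pairs to block $j$. If it supplies exactly $m_j$, we call the block \emph{full}. In that case the constraints force $\sum E(o,\beta)=T_j$.

If the formula is satisfiable, then $|\Omega|\ge M^m$. Suppose instead that every assignment violates at least $\alpha m$ clauses, and take any solution. The full blocks assign a truth value to each of their variables. A clause whose variables all lie in full blocks has exactly one chosen item, which agrees with these values, so the clause is satisfied. Each block meets at most $4m/\kappa$ clauses, and therefore at least $\alpha\kappa/4$ blocks are not full.

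Since $\sum_jm_j=3m$, the solution has at most $m-\alpha\kappa/12$ items. The number of multisets of at most $m$ types is at most $\binom{8m}{m}\le2^{8m}\le M^{\alpha\kappa/24}$. Hence
$$|\Omega|\le M^{m-\alpha\kappa/24}.$$
The two cases differ by a factor of at least $n^{\alpha k/144}$.

Let $\eta=\alpha\min\{1,\delta\}/2400$. An estimate within a factor $n^{\eta k}$ separates the cases, and
$$n^{\eta k}\le M^{6\eta\kappa}=O(2^{1152\eta m/\alpha})=O(2^{\delta m/2}).$$
Writing down the instance takes time $O(M^3)$, which is also $O(2^{\delta m/2})$ once $k$ is sufficiently large. So an algorithm as in the statement would contradict Gap-ETH.
\end{proof}

\section{Discussion}
The proofs in Sections~\ref{sec:round} and~\ref{sec:param} use the number of constraints only to bound the dimension of the row space of $A$. So Theorem~\ref{thm:entropy} and the first half of Theorem~\ref{thm:mix} hold for any number of packing constraints, provided that $A$ has rank at most $k$. Non-negativity is essential, since with mixed signs the graph on $\Omega$ need not be connected.

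For fixed $k$, a factor of about $n^2$ separates our two bounds on the mixing time. One factor $n$ is lost in the last Cauchy--Schwarz step, and another in passing from the spectral gap to the mixing time. We expect the truth to be $n^{k+1}$ up to logarithmic factors, but we cannot prove this even for $k=1$.

We have treated only 0-1 variables. The model of~\cite{Pritchard10} allows arbitrary upper bounds on the variables. There the natural walk resamples one coordinate at a time, and it would be interesting to obtain the same exponent of $n$ with only a polylogarithmic dependence on the upper bounds. Finally, in our hard instances a solution contains a tiny fraction of the items. We do not know whether the walk mixes in time $f(k)\,n^{O(1)}$ when each capacity is at least a constant fraction of the total weight in its constraint.

\end{document}
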